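# A Short Proof of Selection Consistency for Suitably Scaled Product Inverse Moment Priors in Ultrahigh-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hosseinpour Samim Mamaghani and Eskandari stated that the hyper product inverse moment prior is strongly selection consistent in ultrahigh-dimensional generalized linear models. Their setting has a canonical link, a bounded design with a sparse eigenvalue bound, and a fixed true model. We show that the statement is false as printed, and we prove it after adding conditions on the hyperparameters. The scale must lie in an explicit interval determined by the dimensions and the smallest signal, and a gamma hyperprior must have a growing shape. The proof is a testing argument, with no maximum likelihood estimator or Laplace approximation, and it covers every growth exponent $0<\alpha<1$ of the original statement. For $\alpha<1/2$, $p\ge n$, signals of comparable size and given scales of at least $1/n$, the interval is sharp up to constants.

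*Keywords:* Ultrahigh dimension; Nonlocal prior; Strong selection consistency; Generalized linear model.

## 1 Introduction

Bayesian variable selection is strongly consistent if the posterior probability of the true model tends to one. When the number $p$ of covariates far exceeds the sample size $n$ and the model prior is uniform, the prior on the coefficients has to supply the whole penalty for spurious covariates. The nonlocal priors of [9] do so by placing very little mass near zero.

For linear models with $p\le n$, strong consistency of nonlocal priors was established in [10]. The case $p\gg n$ was treated in [16]. There it was found that the product inverse moment (piMOM) prior with scale $\tau$ charges a spurious covariate an amount of order $\sqrt{n\tau}$ on the log scale.

For generalized linear models (GLMs) of fixed dimension, [17] placed hyperpriors on $\tau$. With $p\gg n$, [2] considered inverse gamma mixtures of piMOM priors, using a Laplace approximation, global Hessian bounds and an imported theorem on maximized likelihoods. Hierarchical moment priors in logistic regression were handled in [3], for model sizes of order at most $(n/\log p)^{1/4}$. For other priors, [11] and [12] allow the true model to grow, and rely on uniform quadratic approximations of the likelihood.

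Our subject is the main theorem of Hosseinpour Samim Mamaghani and Eskandari [7]. It asserts strong consistency under Conditions (A1)–(A4) below. The prior is introduced there with a gamma hyperprior on the scale, whereas the proof uses a given scale $0<\tau\le\log p$. **The theorem is false in both readings**, so it cannot be proved as printed. In particular, for a fixed gamma hyperprior and $p\ge n$, its conditions force the posterior probability of the true model to zero (Theorem 4).

Our goal is a short, self-contained proof of the corrected theorem (Theorem 1). We keep the model, design conditions and growth rates of [7]. We add Condition (A5) on the scale and, for the hyperprior, a lower bound on the shape. When $\alpha\ge1/2$, we do not know whether the lower bound in (A5) is the best possible.

The idea is to split each wrong model by a ball around the true coefficient vector. Inside the ball the prior has almost no mass, and outside it a test rejects. The same computation handles overfitted and underfitted models.

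Combining tests with prior mass is the method of [15] and [5], applied to sparse GLMs in [8]. Selection consistency without explicit marginal likelihoods is also studied in [18]. Restricting to an event on which the score is small follows [4] and [1]. For $\alpha\ge1/2$ we use Maurey's sampling argument [13] in the spirit of [14]. Apart from Markov's and Jensen's inequalities, the only probabilistic inequality we import is Hoeffding's [6].

Section 2 describes the model and the priors. Section 3 gives the conditions and theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 Problem modeling

### 2.1 Methodology

As in Section 3 of [7], the link is canonical, the dispersion is one and there is no separate intercept. Let $X=(x_{ij})$ be a nonrandom $n\times p$ matrix, $p\ge3$. Under $P_\beta$ the responses are independent, with log likelihood
$$\ell(\beta)=\sum_{i=1}^n w_i\{y_i\eta_i-\psi(\eta_i)\}+\text{const},\qquad \eta=X\beta .$$
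The known weights $w_i$ lie in a fixed compact subset of $(0,\infty)$. The cumulant function $\psi$ is finite on $\mathbb R$, with $\psi''>0$. Binomial, Poisson and Gaussian regression are included.

A model is a set $\mathbf k\subseteq\{1,\dots,p\}$, and the model prior is uniform on $\{\mathbf k:|\mathbf k|\le m\}$. Fix $r>0$ and put $I_j=n^{-1}\psi''(0)\sum_iw_ix_{ij}^2$. The piMOM prior $\Pi_{\mathbf k,\theta}$ with scale $\theta$ sets $\beta_j=0$ for $j\notin\mathbf k$, and gives the other coordinates the density
$$\prod_{j\in\mathbf k}\frac{(\theta/I_j)^{r/2}}{\Gamma(r/2)}\,|\beta_j|^{-(r+1)}\exp\Big(-\frac{\theta}{I_j\beta_j^2}\Big).\tag{1}$$
We treat both versions of the prior.

- **Given scale:** $\theta=\tau$.
- **Hyperprior:** $\theta$ has the gamma law $G$ with shape $a$ and rate $b$. In this case $\tau=a/b$ denotes its mean.

Equation (3) of [7] prints the exponent as $-\tau(\beta_{\mathbf k}^\top I_{\mathbf k0}\beta_{\mathbf k})^{-1}$, where $I_{\mathbf k0}=\operatorname{diag}(I_j)$. Read literally, that density is not integrable near the coordinate hyperplanes when $|\mathbf k|\ge2$, and there is no posterior. The product form (1) is the one that agrees with their equations (2) and (10) and with their normalizing constant.

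Let $\beta^*$ be the true coefficient vector, and write $P$ and $E$ for probability and expectation under it. Define
$$R(\beta)=e^{\ell(\beta)-\ell(\beta^*)},\qquad M_{\mathbf k}(\theta)=\int R\,d\Pi_{\mathbf k,\theta}.$$
Note that $EM_{\mathbf k}(\theta)=1$. The posterior is $\pi(\mathbf k\mid\mathbf y_n)\propto M_{\mathbf k}$ for $|\mathbf k|\le m$. Here $M_{\mathbf k}=M_{\mathbf k}(\tau)$ for a given scale, and $M_{\mathbf k}=\int M_{\mathbf k}(\theta)\,G(d\theta)$ for the hyperprior.

## 3 Theoretical properties

Let $\mathbf t$ be the support of $\beta^*$. As in [7] it is fixed, and we write $s=|\mathbf t|\ge1$. The nonzero coefficients and the hyperparameters may vary with $n$. The Euclidean norm is $\|\cdot\|$, and
$$\beta_{\min}=\min_{j\in\mathbf t}|\beta_j^*|,\qquad L=\log(np),\qquad \gamma=\sqrt{n\tau},\qquad \Lambda_q=\max_{|\mathbf k|\le q}\lambda_{\max}(X_{\mathbf k}^\top X_{\mathbf k}/n).$$
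The first four conditions are those of [7].

**Condition (A1):** For some $0<\alpha<1$, we have $\log p=O(n^\alpha)$, $m=\lfloor(n/\log p)^\alpha\rfloor$ and $0<\tau\le\log p$.

Hence $m\to\infty$, while $mL/n$ and $\gamma/n$ are bounded by a negative power of $n$ for large $n$. If $\alpha<1/2$, so are $m^2L/n$ and $m\gamma/n$.

**Condition (A2):** $\max_{i,j}|x_{ij}|\le1$ and $\|\beta^*\|_1=O(1)$.

The further bound on $\|\beta^*\|$ listed in [7] follows from this.

**Condition (A3):** $\Lambda_m\le(\log p)^\alpha$, and there is a constant $\lambda>0$ such that, for all $1\le|\mathbf k|\le m$,
$$\lambda_{\min}\Big(\frac1n\sum_iw_i\psi''(x_{i\mathbf k}^\top\beta^*_{\mathbf k})\,x_{i\mathbf k}x_{i\mathbf k}^\top\Big)\ge\lambda .$$

Only the lower bound will be used.

**Condition (A4):** For some constant $C>0$, $\ \beta_{\min}^2\ge C\max\{s\Lambda_s\log p/n,\ 1/\log p\}$.

These conditions do not prevent the scale from being too small or too large. The next one does.

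**Condition (A5):** For a sufficiently large constant $K$,
$$KL\Big(1+m\sqrt{L/n}\,\log^2n\Big)\ \le\ \gamma\ \le\ \frac{n\beta_{\min}^2}{K}.$$

How large $K$ must be depends only on $\psi$, $r$, $s$, $\lambda$, the range of the weights and the bound on $\|\beta^*\|_1$. For $\alpha<1/2$ the bracket tends to one. The condition then says that the penalty $\gamma$ exceeds the cost of searching the covariates and stays below the evidence for the weakest signal.

Under (A1)–(A4), Condition (A5) holds automatically for large $n$ in each of these cases:

- $\alpha<1/3$ and $1\le\tau\le\log p$;
- $\alpha\in(0,1)$ is arbitrary, $\tau=\log p$, and $\beta_{\min}$ is bounded away from zero.

**Theorem 1 (Strong selection consistency).** *Suppose (A1)–(A3) and (A5) hold. Use either the given scale $\tau$, or the gamma hyperprior with mean $\tau$ and shape $a\ge K(mL+\tau/\beta_{\min}^2)$. Then*
$$\pi(\mathbf t\mid\mathbf y_n)\xrightarrow{P}1\qquad\text{as }n\to\infty .$$

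With all sums taken over models of size at most $m$,
$$\pi(\mathbf t\mid\mathbf y_n)=\Big[1+\sum_{\mathbf k\ne\mathbf t}\frac{M_{\mathbf k}}{M_{\mathbf t}}\Big]^{-1}.\tag{2}$$
Theorem 1 therefore reduces to two bounds. Both refer to an event $\mathcal E$, defined in the Appendix, that does not depend on the prior and has $P(\mathcal E)\to1$.

**Theorem 2 (Wrong models).** *Under (A1)–(A3) and (A5), for large $n$ and all $\theta\ge\tau/2$,*
$$E\Big[1_{\mathcal E}\sum_{\mathbf k\neq\mathbf t}M_{\mathbf k}(\theta)\Big]\le6e^{-\gamma/\sqrt K}.$$

**Theorem 3 (True model).** *Under the same conditions there is a constant $C$, independent of $K$, such that for large $n$ and all $\theta\in[\tau/2,2\tau]$,*
$$M_{\mathbf t}(\theta)\ge\exp\{-C(L+\tau/\beta_{\min}^2)\}\quad\text{on }\mathcal E .$$

The last theorem shows that the hyperparameters do have to be restricted.

**Theorem 4 (Inconsistency).** *Suppose (A1)–(A4) hold and $p\ge n$. There is a constant $K'$ such that $\pi(\mathbf t\mid\mathbf y_n)\xrightarrow{P}0$ in each of the following cases.*

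*(a) The hyperprior is used with $a$ and $b$ fixed, or with $a\ge1$, $a/b\ge1/n$ and $a\log n=o(m\log p)$. This remains true if $G$ is truncated to $(0,\log p]$.*

*(b) The scale is given and $1\le\gamma\le(\log p)/K'$.*

*(c) The scale is given and $\gamma\ge K'n\|\beta^*\|^2$.*

Thus both inequalities in (A5) are necessary up to constants for a given scale $\tau\ge1/n$, provided $\alpha<1/2$, $p\ge n$ and $\|\beta^*\|=O(\beta_{\min})$.

**Example.** Take logistic regression with $\alpha=2/5$, $p=\lceil\exp(n^{2/5})\rceil$, $\mathbf t=\{1\}$ and $\beta_1^*=n^{-1/6}$. By Hoeffding's inequality and a union bound, there is a $\pm1$ matrix $X$ such that the off-diagonal entries of $X^\top X/n$ are at most $3\sqrt{\log p/n}=o(1/m)$ in modulus. All its normalized Gram matrices of order at most $m$ then have eigenvalues $1+o(1)$. So (A1)–(A4) hold for large $n$, whatever the constant in (A4).

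The posterior probability of $\mathbf t$ tends to zero for every fixed gamma hyperprior, for $\tau=1/n$, and for $\tau=\log p$. It tends to one for $\tau=1$.

## 4 Conclusion

In the setting of [7], and under Condition (A5), selection consistency follows from one test and two elementary bounds on prior mass. The signal condition (A4) and the upper eigenvalue bound are then not needed. A fixed gamma hyperprior fails when $p\ge n$ because one small value of the shared scale makes all spurious covariates cheap at once.

For $\alpha\ge1/2$, we leave open whether the bracket in (A5) can be replaced by a constant.

## 5 Appendix

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $\mathbf k$, $K$ or $K'$.

### 5.1 Elementary bounds

**Likelihood.** Put $\eta^*=X\beta^*$, $\xi_i=w_i\{y_i-\psi'(\eta_i^*)\}$ and
$$D(u)=\sum_iw_i\{\psi(\eta_i^*+u_i)-\psi(\eta_i^*)-\psi'(\eta_i^*)u_i\},\qquad u\in\mathbb R^n .$$
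We always write $v=\beta-\beta^*$. Then
$$\log R(\beta)=\xi^\top Xv-D(Xv),\qquad Ee^{u^\top\xi}=e^{D(u)}.\tag{3}$$
The $\eta_i^*$ are bounded by (A2). Each summand of $D$ is therefore comparable to $u_i^2$ on $[-1,1]$, and by convexity it grows at least linearly outside that interval. So, for a constant $\kappa\in(0,1]$,
$$D(u)\ge\kappa\sum_i\min(u_i^2,|u_i|),\qquad D(u)\le\|u\|^2/\kappa\ \text{ if }\|u\|_\infty\le1.\tag{4}$$
If $\|g\|_\infty\le1$, $\|g\|^2\le N$ and $0<\zeta\le N$, then Markov's inequality applied to $\exp(\sqrt{\zeta/N}\,g^\top\xi)$ gives
$$P\big(g^\top\xi>(2/\kappa)\sqrt{N\zeta}\big)\le e^{-\zeta}.\tag{5}$$

**Design.** After decreasing $\kappa$, every $v$ with at most $q\le m+s$ nonzero entries satisfies
$$\|Xv\|_\infty\le\|v\|_1\le\sqrt q\,\|v\|,\qquad \|Xv\|^2\ge\kappa n\|v\|^2.\tag{6}$$
For at most $m$ nonzero entries this follows from (A2) and (A3), since the weights in (A3) are bounded. Otherwise, delete the $s$ smallest nonzero entries. Their $\ell_1$ norm is at most $s\|v\|/\sqrt m$, so $\|v\|$ and $\|Xv\|/\sqrt n$ change by only $o(\|v\|)$. It also follows from (6) that $c\le I_j\le C$.

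**Prior.** For any set $F\subseteq\mathbf k$ of size $f\ge1$,
$$\Pi_{\mathbf k,\theta}(\|\beta_F\|\le\rho)\le2^{rf/2}\exp(-c\theta f^2/\rho^2).\tag{7}$$
Indeed, on this event $\sum_{j\in F}\beta_j^{-2}\ge f^2/\rho^2$ by Cauchy–Schwarz. The variables $\exp\{\theta/(2I_j\beta_j^2)\}$ are independent with prior mean $2^{r/2}$, so Markov's inequality gives (7).

For $j\in\mathbf t\cap\mathbf k$, integrating (1) on the side of $\beta_j^*$ away from zero gives
$$\Pi_{\mathbf k,\theta}(|\beta_j-\beta_j^*|\le n^{-2})\ge c\,n^{-2}\theta^{r/2}\exp(-C\theta/\beta_{\min}^2).\tag{8}$$

### 5.2 The test

Let
$$\mathcal E_1=\{\|X^\top\xi\|_\infty\le(2/\kappa)\sqrt{nL}\}.$$
By (5), $P(\mathcal E_1^c)\le2pe^{-L}=2/n$.

**Lemma 1.** *Under (A1)–(A3) there are a constant $C_0\ge1$ and an event $\mathcal E\subseteq\mathcal E_1$, with $P(\mathcal E)\ge1-3/n$, such that the following holds for large $n$. If $v$ has at most $q$ nonzero entries, $1\le q\le m+s$, $z\ge qL$ and*
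$$n\|v\|^2\ge C_0z\Big(1+\frac{qz\log^4n}{n}\Big),\tag{9}$$
*then $P_\beta(\mathcal E)\le e^{-z}$.*

*Proof.* Take $C_0=16\kappa^{-6}$ and $\mathcal E=\mathcal E_1\cap\mathcal E_2$, where $\mathcal E_2$ is defined in Case 2 and does not depend on $v$, $q$ or $z$.

Put $u=Xv$, and let $g$ be any vector with each $g_i$ between $0$ and $u_i$. The summands of $D$ are convex and vanish at zero, so $D(g)+D(u-g)\le D(u)$. By (3),
$$E_\beta e^{-g^\top\xi}=e^{D(u-g)-D(u)}\le e^{-D(g)},$$
and hence $P_\beta\{g^\top\xi\le D(g)/2\}\le e^{-D(g)/2}$. It suffices to find such a $g$ with
$$D(g)\ge2z\qquad\text{and}\qquad g^\top\xi\le D(g)/2\ \text{ on }\mathcal E.\tag{10}$$

*Case 1: $C_0qz\le n$.* Shrink $v$ to a positive multiple $v'$ with $n\|v'\|^2=C_0z$, and take $g=Xv'$. Then $\|g\|_\infty\le\|v'\|_1\le\sqrt{C_0qz/n}\le1$, so (4) and (6) give $D(g)\ge\kappa^2C_0z\ge2z$. On $\mathcal E_1$,
$$g^\top\xi\le(2/\kappa)\sqrt{C_0qLz}\le(2/\kappa)\sqrt{C_0}\,z=\kappa^2C_0z/2 .$$
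This proves (10). When $\alpha<1/2$, this is the only case used later.

*Case 2: $C_0qz>n$.* Now $u$ may be concentrated on few observations, and we test on those alone.

For positive integers $J,N$ with $4JL\le N\le n$, define a family $\Sigma(J,N)$ of vectors as follows. Add up $J$ signed columns of $X$, with repetition allowed. Replace the $N$ entries of largest modulus by their signs, breaking ties by index, and set the other entries to zero. This produces at most $(2p)^J\le e^{JL}$ vectors. Let $\mathcal E_2$ be the event that
$$\sigma^\top\xi\le(4/\kappa)\sqrt{NJL}\quad\text{for all such }J,N\text{ and all }\sigma\in\Sigma(J,N).$$
By (5) with $\zeta=4JL$, we have $P(\mathcal E_2^c)\le n^2e^{-3L}\le1/n$.

Since $\sum_{N\le n}1/N\le2\log n$, there is an $N$ such that the $N$th largest of the $|u_i|$, call it $h$, satisfies
$$Nh^2\ge\frac{\|u\|^2}{2\log n}\ge\frac{\kappa n\|v\|^2}{2\log n}.\tag{11}$$
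In the present case, (9) gives $n\|v\|^2\ge z\log^4n$ and $n\|v\|/\sqrt q\ge z\log^2n$. Together with $h\le\|v\|_1\le\sqrt q\|v\|$, these yield
$$Nh^2\ge cz\log^3n,\qquad Nh\ge cz\log n.\tag{12}$$
Put $J=\lceil64\|v\|_1^2h^{-2}\log n\rceil$. By (11), $J\le CNq\log^2n/n$. By (12), $h^2\ge cqL\log^3n/n$. Using (A1) we obtain, uniformly in $v$, $q$ and $z$,
$$JL/N\le CqL\log^2n/n=o\big(\min(1,h^2)\big).\tag{13}$$
In particular $4JL\le N$.

Draw $J$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)X_j$ with probability $|v_j|/\|v\|_1$, where $X_j$ is the $j$th column. Their average $\bar u$ has mean $u$. Hoeffding's inequality [6] states that an average of $J$ independent variables in $[-B,B]$ deviates from its mean by more than $\delta$ with probability at most $2e^{-J\delta^2/(2B^2)}$. Thus $\|\bar u-u\|_\infty>h/4$ has probability at most $2/n<1$.

Fix a draw with $\|\bar u-u\|_\infty\le h/4$, and let $\sigma\in\Sigma(J,N)$ be its sign vector. On the support of $\sigma$ we have $|\bar u_i|\ge3h/4$, and so $\sigma_iu_i\ge h/2$. We may therefore take $g=h\sigma/2$. By (4) and (12),
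$$D(g)\ge(\kappa/4)Nh\min(1,h)\ge2z .$$
On $\mathcal E_2$, (13) gives $g^\top\xi\le(2/\kappa)Nh\sqrt{JL/N}=o(D(g))$. This proves (10). ∎

### 5.3 Consistency

**Proof of Theorem 2.** Fix $\mathbf k\ne\mathbf t$. Put
$$q=|\mathbf k\cup\mathbf t|,\qquad z=\gamma/\sqrt K+qL,$$
and define $\rho>0$ by setting $n\rho^2$ equal to the right side of (9). By Fubini's theorem and Lemma 1,
$$E[1_{\mathcal E}M_{\mathbf k}(\theta)]=\int P_\beta(\mathcal E)\,d\Pi_{\mathbf k,\theta}\le e^{-z}+\Pi_{\mathbf k,\theta}(\|v\|<\rho).\tag{14}$$

We show that the last term is at most $e^{-z}$. Condition (A5), with $q\le2m$ and $z^3\le4\gamma^3+4q^3L^3$, gives
$$\frac{z\rho^2}{\tau q^2}=C_0\Big(\frac{z^2}{\gamma^2q^2}+\frac{z^3\log^4n}{\gamma^2qn}\Big)\le C_0\Big(\frac4K+\frac{4\gamma\log^4n}{n}+\frac{16}{K^2}\Big)\le\frac CK.\tag{15}$$
Let $F=\mathbf k\setminus\mathbf t$ and $f=|F|=q-s$.

- If $f\ge1$, then $q/(s+1)\le f\le z$ and $\|\beta_F\|\le\|v\|$. By (7) and (15), the term is at most $2^{rz/2}e^{-cKz}$, which is at most $e^{-z}$ for large $K$.
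- If $f=0$, a true covariate is omitted, so $\|v\|\ge\beta_{\min}$. By (15) and (A5), $\rho^2\le Cs^2\gamma/(n\sqrt K)<\beta_{\min}^2$ for large $K$. The term is then zero.

So (14) is at most $2e^{-\gamma/\sqrt K}e^{-|\mathbf k|L}$. Finally, $\sum_{\mathbf k}e^{-|\mathbf k|L}\le(1+e^{-L})^p\le3$. ∎

**Proof of Theorem 3.** By (3) and (4), on $\mathcal E_1$,
$$\|v\|_1\le1/n\quad\Longrightarrow\quad\log R(\beta)\ge-(2/\kappa)\sqrt{L/n}-1/(\kappa n)\ge-1.\tag{16}$$
Hence $M_{\mathbf t}(\theta)\ge e^{-1}\Pi_{\mathbf t,\theta}(\|v\|_\infty\le n^{-2})$. Apply (8) to each of the $s$ coordinates, noting that $\theta\ge1/(2n)$ by (A5). ∎

**Proof of Theorem 1.** By (A5), $L+\tau/\beta_{\min}^2\le2\gamma/K$. For a given scale and large $K$, Theorems 2 and 3 give
$$E\Big[1_{\mathcal E}\sum_{\mathbf k\ne\mathbf t}\frac{M_{\mathbf k}}{M_{\mathbf t}}\Big]\le6\exp\Big(\frac{2C\gamma}K-\frac\gamma{\sqrt K}\Big)\to0 .\tag{17}$$

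For the hyperprior, the gamma moment generating function and Markov's inequality show that $G$ has mass at most $2e^{-a/6}\le1/2$ outside $[\tau/2,2\tau]$. There are at most $e^{mL}$ models, each with $EM_{\mathbf k}(\theta)=1$. Integrating Theorems 2 and 3 over $\theta$ therefore bounds the left side of (17) by
$$2e^{C(L+\tau/\beta_{\min}^2)}\big(6e^{-\gamma/\sqrt K}+2e^{mL-a/6}\big).$$
This tends to zero by the assumption on $a$.

In both cases $P(\mathcal E)\to1$, so Markov's inequality and (2) finish the proof. ∎

### 5.4 Inconsistency

**Proof of Theorem 4.** Since $EM_{\mathbf t}=1$, we have $M_{\mathbf t}=O_P(1)$. For (a) and (b) it is thus enough to show that $\sum_{\mathbf k}M_{\mathbf k}\to\infty$ on $\mathcal E_1$. Note that (A3), (A4) and $p\ge n$ give $n\beta_{\min}^2\ge cL$.

*(a)* Put $\epsilon=n^{-5-2/r}$. Let $\theta\in[\epsilon,2\epsilon]$, and let $\mathbf k\supset\mathbf t$ have size $m$. By (1), each spurious coefficient exceeds $n^{-2}$ in modulus with prior probability at most $C\theta^{r/2}n^{2r}\le1/(2n)$. Since $m\le n$, none of them does with probability at least $1/2$. By (8) and (16), $M_{\mathbf k}(\theta)\ge n^{-C}$ on $\mathcal E_1$.

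For fixed $a$ and $b$ we have $G([\epsilon,2\epsilon])\ge n^{-C}$. In the other case, $\Gamma(a)\le a^a$ and $1/n\le a/b\le n$ give
$$G([\epsilon,2\epsilon])\ge(b\epsilon/a)^ae^{-2b\epsilon}\ge n^{-Ca}.$$
Truncation only increases these probabilities.

Because $m\le p^\alpha$, the number of such models is $\binom{p-s}{m-s}\ge p^{(1-\alpha)(m-s)}$. Hence, on $\mathcal E_1$,
$$\sum_{\mathbf k}M_{\mathbf k}\ge n^{-C(1+a)}p^{(1-\alpha)(m-s)}\to\infty .$$

*(b)* Let $\mathbf k\supset\mathbf t$ have $f$ spurious covariates, where $f$ is a constant chosen below. Put $\delta=\sqrt{\gamma/n}$. Let $A$ be the set on which $|v_j|\le n^{-2}$ for $j\in\mathbf t$ and $|\beta_j|\le\delta$ for $j\in\mathbf k\setminus\mathbf t$.

Since $\tau/\delta^2=\gamma\ge1$, integrating (1) over $\delta/2\le|\beta_j|\le\delta$ gives probability at least $e^{-C\gamma}$. Also $\tau\ge1/n$ and $\tau/\beta_{\min}^2=\gamma^2/(n\beta_{\min}^2)\le C\log p$. So (8) yields $\Pi_{\mathbf k,\tau}(A)\ge p^{-C}e^{-Cf\gamma}$, with $C$ independent of $f$.

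Under the prior conditioned on $A$, the coordinates are independent and the spurious ones have mean zero. Thus $\|Xv\|^2$ has mean at most $1+f\gamma$. On $\mathcal E_1$, the mean of $\xi^\top Xv$ is at least $-1$. Since $\|Xv\|_\infty\le1$ on $A$, Jensen's inequality with (3) and (4) gives
$$M_{\mathbf k}\ge p^{-C}e^{-Cf\gamma}\quad\text{on }\mathcal E_1 .$$
There are $\binom{p-s}f\ge p^{3f/4}$ such models. Taking $K'\ge4C$ and $f>2C$ gives $\sum_{\mathbf k}M_{\mathbf k}\ge p^{f/2-C}\to\infty$.

*(c)* Take $q=s$ and $z=\gamma/(2C_0)$. For large $K'$ we have $z\ge sL$, and (A1) gives $sz\log^4n=o(n)$. By Lemma 1, $P_\beta(\mathcal E)\le e^{-z}$ for every $\beta$ in model $\mathbf t$ with $n\|v\|^2\ge\gamma$.

The remaining $\beta$ in that model satisfy $\|\beta\|\le2\sqrt{\gamma/n}$, and by (7) they have prior probability at most $Ce^{-c\gamma}$. As in (14), it follows that $E[1_{\mathcal E}M_{\mathbf t}]\le Ce^{-c\gamma}$.

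Now consider the empty model. Here $\|\beta^*\|_1\le\sqrt{s\gamma/n}\le1$, so (3) and (4) give, on $\mathcal E_1$,
$$\log M_\emptyset=\log R(0)\ge-C\sqrt{nL}\,\|\beta^*\|-Cn\|\beta^*\|^2\ge-C\gamma/K' .$$
Since $\gamma\to\infty$, for large $K'$ we conclude that $\pi(\mathbf t\mid\mathbf y_n)\le M_{\mathbf t}/M_\emptyset\xrightarrow{P}0$. ∎

## Bibliography

[1] Y. Atchadé. On the contraction properties of some high-dimensional quasi-posterior distributions. *The Annals of Statistics*, 45(5):2248–2273, 2017.

[2] Y. Bian and H.-H. Wu. A note on nonlocal prior method in high dimensional setting. arXiv:1702.07778, 2017.

[3] X. Cao and K. Lee. Bayesian inference on hierarchical nonlocal priors in generalized linear models. *Bayesian Analysis*, 19(1):99–122, 2024.

[4] I. Castillo, J. Schmidt-Hieber, and A. van der Vaart. Bayesian linear regression with sparse priors. *The Annals of Statistics*, 43(5):1986–2018, 2015.

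[5] S. Ghosal, J. K. Ghosh, and A. van der Vaart. Convergence rates of posterior distributions. *The Annals of Statistics*, 28(2):500–531, 2000.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[7] R. Hosseinpour Samim Mamaghani and F. Eskandari. Bayesian inference using hyper product inverse moment prior in the ultrahigh-dimensional generalized linear models. *Journal of Mathematics and Modeling in Finance*, 2(2):63–89, 2022.

[8] W. Jiang. Bayesian variable selection for high dimensional generalized linear models: convergence rates of the fitted densities. *The Annals of Statistics*, 35(4):1487–1511, 2007.

[9] V. E. Johnson and D. Rossell. On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society, Series B*, 72(2):143–170, 2010.

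[10] V. E. Johnson and D. Rossell. Bayesian model selection in high-dimensional settings. *Journal of the American Statistical Association*, 107(498):649–660, 2012.

[11] J. Lee, M. Chae, and R. Martin. Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359, 2024.

[12] H. Li and X. Lu. Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137, 2026.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, exposé 5, École Polytechnique, 1980–1981.

[14] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61(8):1025–1045, 2008.

[15] L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

[16] M. Shin, A. Bhattacharya, and V. E. Johnson. Scalable Bayesian variable selection using nonlocal prior densities in ultrahigh-dimensional settings. *Statistica Sinica*, 28(2):1053–1078, 2018.

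[17] H.-H. Wu, M. A. R. Ferreira, M. Elkhouly, and T. Ji. Hyper nonlocal priors for variable selection in generalized linear models. *Sankhya A*, 82(1):147–185, 2020.

[18] Y. Yang and D. Pati. Bayesian model selection consistency and oracle inequality with intractable marginal likelihood. arXiv:1701.00311, 2017.
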